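# An Approximation Scheme for Selling Differentiated Products to a Buyer with Log-Concave Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Myersonian regression learns to price products that are offered one at a time. We study the problem that arises when a single buyer sees all the prices and chooses among the products. This is the multi-product monopoly problem, which is hard to approximate for general correlated values.

We give a polynomial-time approximation scheme when the values are nonnegative and jointly log-concave, with arbitrary correlation. For $m$ products, it uses $O_\epsilon(\log m)$ sampled buyers, runs in time $m^{O_\epsilon(1)}$, and earns a $1-\epsilon$ fraction of the revenue of the best prices. The same algorithm approximates the optimal randomized mechanism whenever the feasible lotteries form a downward-closed polytope over which linear programs can be solved efficiently. The hidden constants are $\exp(\tilde O(\epsilon^{-4}))$. We also show that log-concave marginals are not enough: the problem is APX-hard when each value is uniform on $[0,1]$.

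## 1 Introduction

A seller of differentiated products needs a rule that turns features into prices. Liu, Paes Leme and Schneider [2020] call the task of fitting such a rule *Myersonian regression*. They approximate the best linear rule by reducing the dimension and then searching exhaustively. In their model every product is a separate take-it-or-leave-it offer, so its price has no effect on the demand for other products.

When the products are substitutes, a discount on one of them draws buyers away from the rest. Pricing then becomes multi-dimensional screening (Rochet and Choné [1998]). We ask whether a small regression model, fitted to the bids of a few buyers, can compete with *every* way of selling in this setting.

**Pricing a catalog** A catalog is a compact set $X\subset\mathbb R^n$ of feature vectors containing $0$. A buyer of type $\theta\sim\mathcal D$ values product $x$ at $\langle\theta,x\rangle$. A policy is a lower semicontinuous function $p:X\to[0,\infty]$. The buyer takes one product or walks away, obtaining utility

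$$u_p(\theta)=\max\Big(0,\ \max_{x\in X}\ \langle\theta,x\rangle-p(x)\Big).$$

Ties favor the seller. Writing $\mathrm{REV}(p)$ for the expected payment, we want to approximate

$$\mathrm{OPT}=\sup_p \mathrm{REV}(p) \tag{CP}$$

from independent samples of $\mathcal D$.

For $X=\{0,e_1,\dots,e_n\}$, this is item pricing for a unit-demand buyer. If $X$ is the convex set of feasible lotteries over $n$ items, then by the taxation principle OPT is the revenue of the optimal truthful, individually rational mechanism. The simplex describes a unit-demand buyer, the cube an additive buyer, and a matroid polytope a buyer with a matroid constraint.

We assume that $\mathcal D$ is *log-concave*: on some affine subspace it has a density whose logarithm is concave. Examples include Gaussians, uniform distributions on convex bodies, and independent exponential or Gumbel coordinates. The class is closed under linear maps and under conditioning on convex sets. It is a classical assumption in models of differentiated products (Caplin and Nalebuff [1991]).

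**Our Results** Running times count arithmetic operations and, when $X$ is a polytope, calls to a linear programming solver. We take $m,n\ge2$ and $\epsilon\le1/2$. The symbol $C_\epsilon$ denotes a quantity of size $\exp(\tilde O(\epsilon^{-4}))$.

**Theorem 1.1.** Suppose that $\mathcal D$ is log-concave and that all values $\langle\theta,x\rangle$, $x\in X$, are almost surely nonnegative. There is an algorithm that sees only samples from $\mathcal D$ and, with probability at least $9/10$, outputs a policy with revenue at least $(1-\epsilon)\mathrm{OPT}$. Its cost is as follows.

| Catalog | Samples | Time |
|---|---|---|
| $m$ products, or their convex hull | $C_\epsilon\log m$ | $m^{C_\epsilon}\,\mathrm{poly}(n)$ |
| Downward-closed polytope in $\mathbb R^n_+$ | $C_\epsilon\log n$ | $n^{C_\epsilon}$ |
| $[0,1]^n$ | $C_\epsilon$ | $e^{C_\epsilon}\,\mathrm{poly}(n)$ |

Without nonnegativity we obtain an additive guarantee (Theorem 2.3). Theorem 4.1 shows that log-concavity of each marginal does not suffice.

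Up to rounding, clipping at zero and a small discount, the policy we output is a kernel regression on the bids of $N$ sampled buyers:

$$p(x)=\frac{\sum_{t=1}^N g_t\, e^{(\langle\theta^t,x\rangle-f_t)/\beta}}{\sum_{t=1}^N e^{(\langle\theta^t,x\rangle-f_t)/\beta}}. \tag{1}$$

The bandwidth $\beta$ depends only on $\epsilon$. As a result, logarithmically many buyers suffice, and we can search over all the coefficients $f_t,g_t$.

To see why such policies are nearly optimal, write revenue as welfare minus the buyer's utility. Imagine a buyer who must pay $\beta$ per unit of information about their own type. This can destroy a constant fraction of the welfare. We prove that, under log-concavity and with market shares held fixed, it changes the utility *function* by only $O(\sqrt\beta)$ on average, up to an additive constant, whatever the dimension. Prescribing the imaginary buyer's utility is a linear constraint on market shares. We maximize welfare under that constraint, and the Lagrange multipliers give prices of the form (1).

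**Related work** Feature-based pricing from batch data goes back to Medina and Mohri [2014]. From Liu et al. [2020] we take the plan of compressing the products, searching a grid and lowering prices to absorb errors. Their result needs no distributional assumption and is not implied by ours.

For arbitrary correlated values, item pricing is APX-hard (Guruswami et al. [2005]). Learning a nearly optimal mechanism can require exponentially many samples (Dughmi et al. [2014]), and simple menus can earn a vanishing fraction of the optimum (Hart and Nisan [2019]).

The closest positive results assume independent items. Cai and Daskalakis [2011] give a PTAS for item pricing with independent monotone-hazard-rate values. Cai and Huang [2013] treat additive buyers under that assumption. Kothari et al. [2019] give a quasi-polynomial scheme for the optimal mechanism for a unit-demand buyer with independent values. These papers allow more general marginals than we do.

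Constant-factor approximations are known for special forms of correlation (Chawla et al. [2010], Bateni et al. [2015], Cai and Oikonomou [2021]). Polynomial sample bounds are known for independent items and for graphical models (Gonczarowski and Weinberg [2018], Brustle et al. [2020]). To our knowledge, no approximation scheme was known for general log-concave values, either for item pricing or for optimal mechanisms.

The idea that fine-grained tastes create welfare but little information rent appears in Armstrong [1999]. Our imaginary buyer is the rationally inattentive buyer of Matějka and McKay [2015], whose utility is a potential in entropic optimal transport. Delalande [2022] uses the Prékopa–Leindler inequality to study the convergence of such potentials, with constants that depend on the instance. Ruan [2026] and Letrouit and Manole [2026] prove dimension-free stability of transport potentials for strongly log-concave sources. De et al. [2024] and Nadimpalli [2026] show that Gaussian suprema have sparse approximations. Their results suggested that Lemma 3.4 might hold, though we do not use them.

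## 2 Approximation Algorithms

We measure types by the seminorm $\|\theta\|=\max_{x\in X}|\langle\theta,x\rangle|$ and set $W=\mathbb E\|\theta\|$, which we assume is positive. Borell's lemma (Borell [1974]) says that for every seminorm and every log-concave distribution,

$$\Pr(\|\theta\|>t\,\mathbb E\|\theta\|)\le 2e^{-ct}\qquad(t>0), \tag{2}$$

where $c>0$ is absolute. In particular, $\mathbb E\|\theta\|^2=O(W^2)$. All constants in $O(\cdot)$ are absolute.

For $\beta\in(0,1]$, put $K=e^{4/\beta}$. The algorithm rests on the following structure theorem, proved in Section 3.

**Theorem 2.1.** Let $X$ be finite, and let $\theta$ be log-concave with $\|\theta\|\le1$ almost surely. There are functions $f,g$ of $\theta$, with $|f|\le1$ and $|g|\le K^6$, such that the policy

$$p(x)=\max\left(0,\ \frac{\mathbb E\big[g(\theta)\,e^{(\langle\theta,x\rangle-f(\theta))/\beta}\big]}{\mathbb E\big[e^{(\langle\theta,x\rangle-f(\theta))/\beta}\big]}\right) \tag{3}$$

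has revenue at least $\mathrm{OPT}-41\beta^{1/4}$.

We also need a standard discounting argument, attributed to Nisan (see Chawla et al. [2007]). Let $U(p)=\mathbb E\,u_p(\theta)$.

**Lemma 2.2.** *For every policy $p$ and every $\eta\in(0,1)$,*

$$\mathrm{REV}(p)\le\frac{U((1-\eta)p)-U(p)}{\eta}\le\frac{\mathrm{REV}((1-\eta)p)}{1-\eta}.$$

*Moreover, OPT is the supremum of the revenue over policies that give finite prices to only finitely many products.*

The number of samples depends on a Rademacher average. The algorithm is given a number $\tau\ge1$ such that, for independent $\theta^t\sim\mathcal D$ and independent uniform signs $\sigma_t$,

$$\mathbb E\Big\|\sum_{t=1}^N\sigma_t\theta^t\Big\|\le W\sqrt{\tau N}\qquad\text{for all }N. \tag{4}$$

Section 5 supplies values of $\tau$ that require no knowledge of $\mathcal D$.

**The approximation scheme** Set $\beta=(\epsilon/\log(1/\epsilon))^4$, $\delta=1/\lceil K^8\rceil$ and $N=\lceil K^{18}\tau\rceil$.

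1. Average $\|\theta\|$ over a large constant number of samples to get $\hat W$. Let $H=C\hat W\log(1/\epsilon)$ for a large constant $C$. From now on, discard samples with $\|\theta\|>H$ and measure money in units of $H$.

2. Draw $\theta^1,\dots,\theta^N$. For each $z\in(\delta\mathbb Z\cap[-1,1])^N$, define the cell
$$X_z=\{x\in X:\ |\langle\theta^t,x\rangle-z_t|\le\delta\text{ for all }t\}.$$

3. Form one candidate for each choice of $f_t\in\delta\mathbb Z\cap[-1,1]$ and $g_t\in\delta\mathbb Z\cap[-K^6,K^6]$, $t=1..N$. The candidate gives cell $X_z$ the price
$$(1-\beta)\max\left(0,\ \frac{\sum_t g_te^{(z_t-f_t)/\beta}}{\sum_t e^{(z_t-f_t)/\beta}}\right).$$
Each product costs the lowest price of a cell containing it.

4. Draw $O(\beta^{-1}N\log K)$ fresh samples, and output the candidate that earns the most on them.

**Theorem 2.3.** Let $\mathcal D$ be log-concave, let $X$ be finite or a polytope, and assume (4). The scheme uses $C_\epsilon\tau$ samples and time $e^{C_\epsilon\tau}$ times a polynomial in the input size. With probability at least $9/10$, its output has revenue at least $\mathrm{OPT}-O(\epsilon W)$.

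*Proof.* There are $\exp(O(N\log K))$ cells and candidates. To find a buyer's payment, we maximize $\langle\theta,x\rangle$ over each cell and then compare the cells. Each maximization is a scan or a linear program. This gives the bounds on time and samples. We prove the revenue guarantee in four steps.

*Step 1: truncation.* By (2) and Chebyshev's inequality, $\hat W\in[W/2,2W]$ with probability at least $0.99$. In that case (2) gives

$$H\ge W,\qquad \Pr(\|\theta\|>H)\le\epsilon,\qquad \mathbb E\big[\|\theta\|\mathbf 1\{\|\theta\|>H\}\big]\le\epsilon W.$$

With probability at least $0.99$, discarding samples costs only a constant factor.

Let $\rho$ be $\mathcal D$ conditioned on the convex set $\{\|\theta\|\le H\}$. It is log-concave. Since payments lie in $[0,\|\theta\|]$, every policy satisfies

$$(1-\epsilon)\mathrm{REV}_\rho(p)\le\mathrm{REV}_{\mathcal D}(p)\le\mathrm{REV}_\rho(p)+\epsilon W.$$

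Also $\mathrm{OPT}_{\mathcal D}\le W$ and $H\beta^{1/4}=O(\epsilon W)$. It therefore suffices to earn $\mathrm{OPT}_\rho-O(\beta^{1/4})$ under $\rho$, in units where $H=1$.

Among $4N$ draws from $\mathcal D$, at least $N$ are kept with probability at least $1/2$. By Jensen's inequality, deleting terms cannot increase a Rademacher average. Hence (4) gives $\mathbb E\|\sum_{t\le N}\sigma_t\theta^t\|\le4\sqrt{\tau N}$ for samples from $\rho$.

*Step 2: an ideal policy.* By Lemma 2.2 and compactness, there is a finite $X_0\subseteq X$ containing $0$ with two properties:

- Its optimal revenue is at least $\mathrm{OPT}_\rho-\beta$.
- Every $x\in X$ has a neighbor $x'\in X_0$ with $|\langle\theta,x-x'\rangle|\le\delta$ whenever $\|\theta\|\le1$.

Apply Theorem 2.1 to $X_0$, obtaining $f,g$ and a policy $p_0$, which we set to $\infty$ outside $X_0$. Let $p$ be given by (3) on all of $X$. Replacing $x$ by its neighbor changes the normalized weights in (3) by a factor of at most $e^{2\delta/\beta}$. Thus $|p(x)-p_0(x')|=O(K^6\delta/\beta)=O(1/K)$.

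*Step 3: some candidate is close to the ideal policy.* For fixed $\theta$, the function $v\mapsto g(\theta)e^{(v-f(\theta))/\beta}$ on $[-1,1]$ is bounded by $K^7$ and is $K^7$-Lipschitz. Without the factor $g$, both bounds are $K$.

Apply symmetrization and the contraction inequality (Ledoux and Talagrand [1991], Theorem 4.12). They show that sample averages over $\theta^1,\dots,\theta^N$ approximate the numerator and denominator of (3), uniformly over $X$, with expected errors $O(K^7\sqrt{\tau/N})$ and $O(K\sqrt{\tau/N})$ respectively.

Both the true and the sampled denominator are at least $K^{-1/2}$, and both ratios are at most $K^6$ in absolute value. So with probability at least $0.99$, the ratios differ everywhere by $O(K^8\sqrt{\tau/N})=O(1/K)$.

Now round $f(\theta^t)$ and $g(\theta^t)$ to the grid, and replace $\langle\theta^t,x\rangle$ by $z_t$ for any cell containing $x$. This changes the ratio by another $O(K^6\delta/\beta)$. Hence some candidate has the form $(1-\beta)\hat p$ with $\sup_X|\hat p-p|=O(1/K)$.

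*Step 4: revenue.* Steps 2 and 3 give $|U(\gamma\hat p)-U(\gamma p_0)|=O(1/K)$ for $\gamma\in\{1,1-\beta\}$. Use the first inequality of Lemma 2.2 for $p_0$ and the second for $\hat p$:

$$\mathrm{REV}_\rho((1-\beta)\hat p)\ge(1-\beta)\Big(\mathrm{REV}_\rho(p_0)-O\big(\tfrac1{K\beta}\big)\Big)\ge\mathrm{OPT}_\rho-O(\beta^{1/4}).$$

Payments lie in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the fresh samples estimate every candidate's revenue to within $\sqrt\beta$. The selected candidate therefore loses at most a further $2\sqrt\beta$. $\square$

## 3 Stability of the Buyer's Utility

This section proves Theorem 2.1. Throughout, $X$ is finite, and $\rho$ is log-concave with $\|\theta\|\le1$ almost surely. We write $\mu,\mu',\nu$ for distributions with bounded density relative to $\rho$.

**Costly information** Fix a distribution $q$ on $X$, which we think of as market shares. For $b\ge0$ define

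$$T_b(\mu)=\sup\big\{\mathbb E\langle\theta,x\rangle-b\,I(\theta;x)\ :\ \theta\sim\mu,\ x\sim q\big\},\qquad \Delta_b(\mu)=T_0(\mu)-T_b(\mu).$$

The supremum is over couplings, and $I$ is mutual information. Thus $\Delta_b$ is the loss caused by charging $b$ for information. The independent coupling shows that $0\le\Delta_b\le2$.

If $\mu_x$ is the law of $\theta$ given $x$, the chain rule for relative entropy reads

$$\sum_xq_x\,\mathrm{KL}(\mu_x\|\rho)=I(\theta;x)+\mathrm{KL}(\mu\|\rho). \tag{5}$$

For $b>0$ and a real vector $\psi$ indexed by the support of $q$, let

$$L(\theta,\psi,b)=b\log\sum_xq_x\,e^{(\langle\theta,x\rangle-\psi_x)/b}.$$

This is the perspective of a log-sum-exp function, so it is jointly convex in $(\theta,\psi,b)$. The next lemma is standard, and is proved in the appendix.

**Lemma 3.1.** *Let $b>0$. Every $\psi$ and every coupling of $\mu$ with $q$ satisfy*

$$\mathbb E[\langle\theta,x\rangle-\psi_x]\le\mathbb E\,L(\theta,\psi,b)+b\,I(\theta;x). \tag{6}$$

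*For some $\psi$, the rule $\Pr(x\mid\theta)=q_x\,e^{(\langle\theta,x\rangle-\psi_x-L(\theta,\psi,b))/b}$ defines a coupling of $\mu$ with $q$. This coupling gives equality in (6) and attains $T_b(\mu)$.*

Let $I_b(\mu)$ be the mutual information of this coupling. In this section, log-concavity enters only through the displacement convexity of relative entropy.

**Lemma 3.2** (McCann [1997]; Ambrosio et al. [2008], Section 9.4). *If $\rho$ is log-concave, then $\mu$ and $\mu'$ have a coupling $(\theta,\theta')$ under which the law $\mu''$ of $(\theta+\theta')/2$ satisfies*

$$\mathrm{KL}(\mu''\|\rho)\le\tfrac12\mathrm{KL}(\mu\|\rho)+\tfrac12\mathrm{KL}(\mu'\|\rho).$$

Our key inequality says that all distributions close to $\rho$ suffer almost the same loss. We prove it by comparing two distributions at two *different* information costs.

**Lemma 3.3.** *If $\mathrm{KL}(\mu\|\rho)\le\kappa$ and $\mathrm{KL}(\mu'\|\rho)\le\kappa$, then*

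$$|\Delta_\beta(\mu')-\Delta_\beta(\mu)|\le8\sqrt{\kappa\beta}.$$

*Proof. Step 1: averaging two optimal couplings.* Take $0<b<b'$. Let $(\theta,x)$, $\psi$ and $I=I_b(\mu)$ come from Lemma 3.1 for $(\mu,b)$. Let $(\theta',x)$, $\psi'$ and $I'=I_{b'}(\mu')$ come from it for $(\mu',b')$.

Use the same $x\sim q$ in both pairs. Given $x$, couple the conditional laws of $\theta$ and $\theta'$ by Lemma 3.2. Let $(\theta'',\psi'',b'')$ be the average of $(\theta,\psi,b)$ and $(\theta',\psi',b')$. Formulas (5) and (6) do not need bounded densities, so they apply to $\theta''$ too. By (5),

$$I(\theta'';x)\le\sum_xq_x\,\mathrm{KL}\big(\mathrm{law}(\theta''\mid x)\,\|\,\rho\big)\le\frac{I+I'}2+\kappa.$$

Abbreviate $L=L(\theta,\psi,b)$ and $L'=L(\theta',\psi',b')$. Use equality in (6) for the two original couplings, then (6) for their average, then the joint convexity of $L$:

$$
\begin{aligned}
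\frac{\mathbb EL+bI+\mathbb EL'+b'I'}2&=\mathbb E[\langle\theta'',x\rangle-\psi''_x]\\
&\le\mathbb E\,L(\theta'',\psi'',b'')+b''I(\theta'';x)\\
&\le\frac{\mathbb EL+\mathbb EL'}2+\frac{b+b'}2\Big(\frac{I+I'}2+\kappa\Big).
\end{aligned}
$$

After cancellation, this is

$$(b'-b)(I'-I)\le2\kappa(b+b'). \tag{7}$$

*Step 2: integrating over the cost.* For $\eta\in(0,1]$, putting $b'=(1+\eta)b$ in (7) gives

$$I_{(1+\eta)b}(\mu')\le I_b(\mu)+6\kappa/\eta.$$

The function $b\mapsto T_b(\mu)$ is a supremum of affine functions with slopes in $[-\log|X|,0]$. It is therefore convex and Lipschitz, with derivative $-I_b(\mu)$ almost everywhere. So $\Delta_\beta(\mu)=\int_0^\beta I_b(\mu)\,db$, and likewise for $\mu'$. Integrating the last display over $0<b<\beta/(1+\eta)$ yields

$$\Delta_\beta(\mu')\le(1+\eta)\Delta_\beta(\mu)+\frac{6\kappa\beta}\eta\le\Delta_\beta(\mu)+2\eta+\frac{6\kappa\beta}\eta.$$

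If $0<\kappa\beta\le1$, take $\eta=\sqrt{\kappa\beta}$, and then exchange the roles of $\mu$ and $\mu'$. In the other cases the claim is trivial. $\square$

**Audiences** Given a function $f$ with $|f|\le1$, define the *audience* of product $x$ to be the following density relative to $\rho$:

$$k_x(\theta)=e^{(\langle\theta,x\rangle-f(\theta)-\phi_x)/\beta},\qquad \phi_x=\beta\log\mathbb E_\rho\,e^{(\langle\theta,x\rangle-f(\theta))/\beta}.$$

Since $|\phi_x|\le2$, we have $1/K\le k_x\le K$. We now show that if the audiences of the products sold average out to the whole population, then the buyer's true utility is close to $f$ plus a constant.

**Lemma 3.4.** *Let $\psi\in\mathbb R^X$ and $u(\theta)=\max_{x\in X}(\langle\theta,x\rangle-\psi_x)$. Let $q$ be the law of a possibly randomized maximizer when $\theta\sim\rho$. If $r=\sum_xq_xk_x-1$ satisfies $\|r\|_{L^2(\rho)}\le K^{-2}$, then for some constant $c$,*

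$$\mathbb E_\rho|u-f-c|\le19\sqrt\beta.$$

*Proof. Step 1: perturbing the population.* Let $c$ be a median of $u-f$. Choose a function $w$ with

$$|w|\le1,\qquad \mathbb E_\rho w=0,\qquad \mathbb E_\rho[(u-f)w]=-\mathbb E_\rho|u-f-c|.$$

We can take $w=-\mathrm{sign}(u-f-c)$, adjusted on ties to have mean zero.

Put $s=1/K$ and $\nu_x=(k_x+sw)\rho$. Each $\nu_x$ is a probability distribution. Their mixture is

$$\nu=\sum_xq_x\nu_x=(1+r+sw)\rho,$$

and $\mathrm{KL}(\nu\|\rho)\le\mathbb E_\rho(r+sw)^2\le4s^2$. Lemma 3.3, with shares $q$, gives

$$T_0(\nu)-T_0(\rho)\ge T_\beta(\nu)-T_\beta(\rho)-16s\sqrt\beta. \tag{8}$$

*Step 2: the left side of (8).* We always have $\langle\theta,x\rangle\le u(\theta)+\psi_x$, with equality for the maximizer that defines $q$. Hence

$$T_0(\nu)-T_0(\rho)\le\mathbb E_\nu u-\mathbb E_\rho u.$$

*Step 3: the right side of (8).* Note that $\langle\theta,x\rangle=f(\theta)+\phi_x+\beta\log k_x(\theta)$. Together with (5), this shows that every coupling of a distribution $\mu$ with $q$ satisfies

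$$\mathbb E\langle\theta,x\rangle-\beta I(\theta;x)=\mathbb E_\mu f+\sum_xq_x\phi_x-\beta\sum_xq_x\mathrm{KL}(\mu_x\|k_x\rho)+\beta\,\mathrm{KL}(\mu\|\rho).$$

For $\mu=\rho$ we get $T_\beta(\rho)\le\mathbb E_\rho f+\sum_xq_x\phi_x$. For $\mu=\nu$, use the coupling with conditional laws $\nu_x$. It has

$$\mathrm{KL}(\nu_x\|k_x\rho)\le\mathbb E_\rho[s^2w^2/k_x]\le s.$$

Therefore

$$T_\beta(\nu)-T_\beta(\rho)\ge\mathbb E_\nu f-\mathbb E_\rho f-\beta s.$$

*Step 4: combining the bounds.* Substituting Steps 2 and 3 into (8) gives

$$\mathbb E_\rho[(u-f)(r+sw)]\ge-16s\sqrt\beta-\beta s.$$

Since $\mathbb E_\rho r=0$ and $|u(\theta)-u(0)-f(\theta)|\le2$, we have $|\mathbb E_\rho[(u-f)r]|\le2s^2$. Dividing by $s$ gives

$$\mathbb E_\rho|u-f-c|\le16\sqrt\beta+\beta+2s\le19\sqrt\beta.\qquad\square$$

*Proof of Theorem 2.1.* Let $\rho$ be the law of $\theta$.

*Step 1: audiences from a nearly optimal policy.* Choose $p^*$ with revenue at least $\mathrm{OPT}-\beta^{1/4}$. We may assume that $p^*\le2$ and $p^*(0)=0$, and treat walking away as buying $0$. Let $x^*(\theta)$ be the buyer's choice, $q^*$ its law, and $u^*=u_{p^*}$. The welfare $S^*=\mathbb E\langle\theta,x^*\rangle$ is nonnegative, and $\mathrm{REV}(p^*)=S^*-\mathbb Eu^*$.

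Apply Lemma 3.1 to $\rho$, $q^*$ and $b=\beta$. Add a constant to the resulting vector $\psi^*$ so that $L(0,\psi^*,\beta)=0$. Then $f=L(\cdot,\psi^*,\beta)$ satisfies $|f|\le1$. Define $k_x$ from this $f$ for every $x\in X$.

The probabilities $\Pr(x\mid\theta)$ in Lemma 3.1 have mean $q^*_x$, so they equal $q_x^*k_x(\theta)$. Summing over $x$ gives

$$\sum_xq^*_xk_x=1. \tag{9}$$

By Lemma 3.4, $u^*$ is within $19\sqrt\beta$ in $L^1(\rho)$ of $f$ plus a constant.

*Step 2: prices as Lagrange multipliers.* Let $\mathcal H\subset L^2(\rho)$ be the span of the functions $k_x-1$. All its elements have mean zero. With $\lambda=K^{-4}/2$, let $h\in\mathcal H$ minimize the strongly convex function

$$\Phi(h)=\mathbb E\max_{x\in X}\big(\langle\theta,x\rangle-\mathbb E[hk_x]\big)+\frac\lambda2\,\mathbb Eh^2.$$

Put $\psi_x=\mathbb E[hk_x]$ and $u(\theta)=\max_x(\langle\theta,x\rangle-\psi_x)$.

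Consider the expected maximum as a convex function of $\psi$. Each of its subgradients is the expectation of a pointwise subgradient. It therefore has the form $-q$, where $q$ is the law of a randomized maximizer $x(\theta)$. Optimality of $h$ gives such a $q$ with

$$\lambda h=\sum_xq_xk_x-1=:r.$$

In particular, $|h|\le K/\lambda=2K^5$.

By (9), $\sum_xq^*_x\psi_x=\mathbb Eh=0$. Comparing the maximizer with $x^*(\theta)$ shows that $\mathbb Eu\ge S^*\ge0$. Since $\Phi(h)\le\Phi(0)\le1$, we get $\mathbb Eu\le1$ and $\mathbb Eh^2\le2/\lambda$. Hence $\|r\|_{L^2(\rho)}\le\sqrt{2\lambda}=K^{-2}$.

Lemma 3.4 now applies to $u$. Combining it with Step 1, we find a constant $c$ with

$$\mathbb E|u-u^*-c|\le38\sqrt\beta. \tag{10}$$

Both $\mathbb Eu$ and $\mathbb Eu^*$ lie in $[0,1]$, so $|c|\le39$. The new allocation also has at least the old welfare:

$$\mathbb E\langle\theta,x(\theta)\rangle=\mathbb Eu+\sum_xq_x\psi_x=\mathbb Eu+\lambda\,\mathbb Eh^2\ge S^*. \tag{11}$$

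*Step 3: setting the price level.* Let $\xi=\beta^{1/4}$ and $g=h+c-\xi$. Then $|g|\le2K^5+40\le K^6$, and (3) is the policy $p(x)=\max(0,\psi_x+c-\xi)$.

By (10), the event $A=\{|u-u^*-c|\le\xi\}$ has probability at least $1-38\xi$. Consider first the unclipped prices $\psi_x+c-\xi$. On $A$, the product $x(\theta)$ gives utility $u-c+\xi\in[u^*,u^*+2\xi]$. This is nonnegative, so $x(\theta)$ is a best choice even when the buyer may walk away. Its price is at least

$$\langle\theta,x(\theta)\rangle-u^*(\theta)-2\xi. \tag{12}$$

If that price is nonnegative, $x(\theta)$ remains a best choice after clipping. If it is negative, the payment after clipping is larger anyway. So on $A$ the payment under $p$ is at least (12).

Outside $A$, the payment is nonnegative and (12) is at most $1$. Using (11),

$$\mathrm{REV}(p)\ge S^*-\mathbb Eu^*-2\xi-38\xi\ge\mathrm{OPT}-41\beta^{1/4}.\qquad\square$$

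## 4 Hardness of Approximation

Theorem 1.1 needs an assumption on the joint distribution. We show this by embedding the vertex cover gadget of Guruswami et al. [2005] in a distribution with uniform marginals.

**Theorem 4.1.** For some $\epsilon_0>0$, it is NP-hard to approximate optimal item pricing within a factor $1-\epsilon_0$, even when each value is uniform on $[0,1]$ and the values are explicit piecewise linear functions of one uniform random variable.

*Proof.* Take a cubic graph with $m$ vertices, edge set $E$ and minimum vertex cover size $\mathrm{VC}\ge m/2$. Approximating VC within some constant factor is NP-hard (Alimonti and Kann [2000]).

*Step 1: the instance.* There is one item per vertex. Let $\ell=1/(10m)$, and divide $[0,1/4]$ into intervals of length $\ell$, one per edge and one per vertex. Draw $t$ uniformly from $[0,1]$. Item $j$ has value $F_j(t)$, where $F_j$ is the identity except for the following swaps, made by translation:

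- The intervals of the three edges at $j$ are swapped with the three thirds of $[1/2,1/2+3\ell]$.
- The interval of vertex $j$ is swapped with $[1-\ell,1]$.

Each $F_j$ preserves measure, so each value is uniform. For $t>1/4$, outside a set of measure $4\ell$, all items have value $t$.

*Step 2: a lower bound on revenue.* Charge $1/2$ on a minimum cover and $1-\ell$ elsewhere. This earns $R-O(\ell)$, where

$$R=\frac14+\ell\Big(m+\frac{|E|-\mathrm{VC}}2\Big)=\frac{17}{40}-\frac{\mathrm{VC}}{20m}\ge\frac38.$$

*Step 3: an upper bound on revenue.* If some price is at most $1/4$, the revenue is at most $3/16+\ell(m+|E|/2)+O(\ell)$. This is $29/80+O(\ell)\le R+O(\ell)$.

Otherwise, the types $t>1/4$ contribute at most $1/4+O(\ell)$. Let $S$ be the set of items priced at most $1/2+3\ell$, and let $e(S)$ be the number of edges it covers. The types $t\le1/4$ contribute at most $\ell(m+(e(S)-|S|)/2)+O(\ell)$. Adding one endpoint of each uncovered edge turns $S$ into a cover, so $e(S)-|S|\le|E|-\mathrm{VC}$.

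Thus $\mathrm{OPT}=R\pm O(1/m)$, and a good enough approximation of OPT approximates VC. $\square$

## 5 Generalization and Extensions

It remains to bound $\tau$ and to compare $W$ with OPT.

**Lemma 5.1.** *For log-concave $\mathcal D$, inequality (4) holds with:*

1. *$\tau=O(\log m)$ if $X$ consists of $m$ products or is their convex hull;*
2. *$\tau=O(\log n)$ if $X\subset\mathbb R_+^n$ is downward closed;*
3. *$\tau=O(1)$ if $X=[0,1]^n$;*
4. *$\tau=9$ for every $X$, if $\mathcal D$ is Gaussian.*

*Proof of Theorem 1.1.* Let $V=\max_{x\in X}\langle\theta,x\rangle$. With nonnegative values, $V=\|\theta\|$. By (2) and the Paley–Zygmund inequality, the uniform price $W/2$ sells with probability $\Omega(1)$. Hence $\mathrm{OPT}=\Omega(W)$. Apply Theorem 2.3 and Lemma 5.1, with $\epsilon$ reduced by a constant factor. $\square$

**Gaussian tastes** Suppose that $\mathcal D$ is Gaussian and that every product has nonnegative *mean* value. By symmetry about the mean, $\mathbb E\max_x\langle-\theta,x\rangle\le\mathbb EV$. So $W\le2\,\mathbb EV$, and the uniform price $\mathbb EV/2$ again earns $\Omega(W)$. For any finite catalog or polytope, we obtain a $(1-\epsilon)$-approximation from $C_\epsilon$ samples, in time $e^{C_\epsilon}$ times a polynomial.

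**Normalized features** Suppose that $\mathcal D$ is log-concave, $\|x\|_2\le1$ on $X$, and $\mathbb E\|\theta\|_2^2\le1$. Then $W\le1$, and the left side of (4) is at most $\sqrt N$. If $W\ge\epsilon$, we may take $\tau=\epsilon^{-2}$. If $W<\epsilon$, every policy is within $\epsilon$ of optimal. So $C_\epsilon$ samples give additive error $O(\epsilon)$, for any number of products and features.

**Costs and logit shocks** For a finite catalog, take $\theta$ to be the vector of values net of production costs, and read prices as markups. Subtracting costs preserves log-concavity. So does adding independent Gumbel shocks to the products and to the outside option. The additive guarantee of Theorem 2.3 therefore covers profit maximization in logit models with log-concave random coefficients and a fixed price coefficient.

## 6 Conclusion

For one buyer with nonnegative, jointly log-concave values, a kernel regression on logarithmically many sampled buyers gives nearly optimal item prices. The same is true of randomized mechanisms under downward-closed constraints. Correlation among the products can be arbitrary.

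Our running time is doubly exponential in $\mathrm{poly}(1/\epsilon)$, so the algorithm is not practical. We do not know whether this dependence is necessary, or whether a fully polynomial scheme exists. We also leave open whether the logarithmic factors in the sample bounds can be removed, and whether the result extends to several competing buyers.

### Broader Impact Statement

This work is theoretical. It suggests that, in log-concave markets, effective price discrimination needs data on very few buyers. Limits on the amount of data collected may therefore do little to prevent it.

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition, 2008.
- M. Armstrong. Price discrimination by a many-product firm. *Review of Economic Studies*, 1999.
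- M. Bateni, S. Dehghani, M. Hajiaghayi and S. Seddighin. Revenue maximization for selling multiple correlated items. ESA, 2015.
- C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
- J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. EC, 2020.
- Y. Cai and C. Daskalakis. Extreme-value theorems for optimal multidimensional pricing. FOCS, 2011.
- Y. Cai and Z. Huang. Simple and nearly optimal multi-item auctions. SODA, 2013.
- Y. Cai and A. Oikonomou. On simple mechanisms for dependent items. EC, 2021.
- A. Caplin and B. Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica*, 1991.
- S. Chawla, J. Hartline and R. Kleinberg. Algorithmic pricing via virtual valuations. EC, 2007.
- S. Chawla, D. Malec and B. Sivan. The power of randomness in Bayesian optimal mechanism design. EC, 2010.
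- A. De, S. Nadimpalli, R. O'Donnell and R. Servedio. Sparsifying suprema of Gaussian processes. arXiv, 2024.
- A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. AISTATS, 2022.
- S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. WINE, 2014.
- Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. FOCS, 2018.
- V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. SODA, 2005.
- S. Hart and N. Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019.
- P. Kothari, D. Mohan, A. Schvartzman, S. Singla and S. M. Weinberg. Approximation schemes for a unit-demand buyer with independent items via symmetries. FOCS, 2019.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*, 1991.
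- C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.
- A. Liu, R. Paes Leme and J. Schneider. Myersonian regression. NeurIPS, 2020.
- F. Matějka and A. McKay. Rational inattention to discrete choices. *American Economic Review*, 2015.
- R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.
- A. M. Medina and M. Mohri. Learning theory and algorithms for revenue optimization in second price auctions with reserve. ICML, 2014.
- S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.
- J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 1998.
- Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

## A Omitted Proofs

**Proof of Lemma 2.2**

A buyer facing $(1-\eta)p$ can keep the choice made under $p$, and saves $\eta$ times the old payment. This gives the first inequality. A buyer facing $p$ can keep the choice made under $(1-\eta)p$, and pays an extra $\eta/(1-\eta)$ times the discounted payment. This gives the second.

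For the last claim, enumerate a countable dense subset of $\{(x,p(x)):p(x)<\infty\}$. Let $p_j$ offer only its first $j$ entries. By monotone convergence, $U(\gamma p_j)\to U(\gamma p)$ for $\gamma\in\{1,1-\eta\}$. The two inequalities then give

$$\liminf_j\mathrm{REV}((1-\eta)p_j)\ge(1-\eta)\mathrm{REV}(p).$$

Let $\eta\to0$. $\square$

**Proof of Lemma 3.1**

Fix $\theta$, and let $\pi_\theta$ be the distribution on products given by the rule in the statement. For any $\pi$ supported within the support of $q$,

$$\sum_x\pi_x(\langle\theta,x\rangle-\psi_x)=L(\theta,\psi,b)+b\,\mathrm{KL}(\pi\|q)-b\,\mathrm{KL}(\pi\|\pi_\theta).$$

Take $\pi$ to be the law of $x$ given $\theta$, and average over $\theta$. This proves (6), with equality when $\pi=\pi_\theta$.

The function $\psi\mapsto\mathbb E_\mu L(\theta,\psi,b)+\sum_xq_x\psi_x$ is smooth and is unchanged by adding a constant to $\psi$. It is coercive on $\{\sum_xq_x\psi_x=0\}$, because $L\ge-1-\psi_x+b\log q_x$ for each $x$ in the support of $q$. It therefore has a global minimizer. There its gradient vanishes, which says that $\mathbb E_\mu\pi_\theta=q$. The resulting coupling gives equality in (6), and so attains $T_b(\mu)$. $\square$

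**Proof of Lemma 5.1**

Write $Y=\sum_{t\le N}\sigma_t\theta^t$.

1. The seminorm is a maximum over $m$ products. Conditioning on the types, the standard bound for a maximum of Rademacher sums gives
$$\mathbb E\|Y\|\le\sqrt{2\log(2m)}\ \mathbb E\Big(\sum_t\|\theta^t\|^2\Big)^{1/2}=O\big(W\sqrt{N\log m}\big).$$

2. Splitting a vector $y$ into its positive and negative coordinates shows that
$$\|y\|\le\max_{x\in X}\sum_i|y_i|x_i\le2\|y\|.$$
Let $a_i=\mathbb E|\theta_i|$, and ignore coordinates with $a_i=0$. Then $\max_x\sum_ia_ix_i\le2W$, so $\|Y\|\le2W\max_i|Y_i|/a_i$. By (2), each $\theta_i/a_i$ is subexponential with an absolute constant. Bernstein's inequality and a union bound give $\mathbb E\max_i|Y_i|/a_i=O(\sqrt{N\log n}+\log n)$. This suffices for $N\ge\log n$. For smaller $N$, use $\mathbb E\|Y\|\le NW$.

3. Here $\|y\|\le\|y\|_1\le2\|y\|$. By (2),
$$\mathbb E\|Y\|_1\le\sum_i\big(N\,\mathbb E\theta_i^2\big)^{1/2}=O\Big(\sqrt N\sum_i\mathbb E|\theta_i|\Big)=O(W\sqrt N).$$

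4. Let $\bar\theta=\mathbb E\theta$. Given the signs, $Y$ has the law of $(\sum_t\sigma_t)\bar\theta+\sqrt N(\theta-\bar\theta)$. Since $\|\bar\theta\|\le W$ and $\mathbb E\|\theta-\bar\theta\|\le2W$, we get $\mathbb E\|Y\|\le3W\sqrt N$. $\square$
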